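\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CDS}{\mathrm{CDS}}
\newcommand{\Us}{\widehat{U}}
\newcommand{\Ut}{\overline{U}}
\newcommand{\lf}{\lambda_{\mathit{Fair}}}
\newcommand{\ltr}{\lambda_{\mathit{Tr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Natural Transfer of Machine Learning Fairness to Unseen Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{If a model has been debiased for many uses, will it be fair in the next one?}
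Schumann et al.\ observed that debiasing for gender can also shrink a racial gap, and called this natural transfer. Their bounds, however, contain divergences that cannot be measured without the target's sensitive attribute.

We show that natural transfer is a general law, and we find its sharp rate. A domain specifies a population, a task and a sensitive attribute. We draw $m$ source domains and one target from an unknown distribution, under which populations have density at most $B$ relative to a common one. For binary attributes and labels, \emph{every} $r$-bit representation that satisfies equalized odds in the sources has expected target unfairness $O\big(\frac{Br}{m}\log(e+\frac{m}{Br})\big)$. This quantity controls the squared fairness gap of all downstream classifiers. The bound uses no target data, is independent of model size, and is tight in $B$, $r$ and $m$. For tasks with many labels, failure of natural transfer turns out to be equivalent to a cryptographic primitive, conditional disclosure of secrets. As a result, $r$-bit labels can require superpolynomially many sources. Adding one entropy term to the training loss achieves the rate $Br/m$ for any number of labels and groups, and no learner does better.
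\end{abstract}

\section{Introduction}

A representation is usually debiased once and then used many times. Its builder can check fairness on the cases for which there is data, but its users bring other cases. \citet{schumann} asked when fairness survives this move. They bounded the equalized odds distance in a target domain by the distance in a source domain, plus terms that include source--target divergences and the VC dimension of the model.

Their experiments also showed a more surprising effect. A model debiased only for gender became fairer for race. They called this \emph{natural transfer}. It is the kind of transfer that an unanticipated use depends on, since nobody has collected data for such a use. Other experiments have found both that fairness transfers \citep{madras} and that it does not \citep{lan}, and no useful representation is fair in every possible domain \citep{lechner}. So we ask: for how many domains must a model be debiased before it is fair in most of the domains it has never seen?

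As a running example, consider a vendor who publishes an encoder of census records. Each customer trains a classifier on the encoder's output, and may differ from earlier customers in three ways.

\textbf{A new sensitive attribute:} The encoder was debiased for gender, age and many other attributes. The customer must protect veterans, and the vendor never recorded veteran status.

\textbf{A new population:} The customer serves one region, or only the people who choose to apply.

\textbf{A new task:} The customer predicts loan default rather than income. Equalized odds conditions on the label, so the fairness requirement changes with the task.

We allow all three changes at once. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A sharp law of natural transfer:} Fairness in random source domains carries over to an unseen target, whatever method produced it. The rate depends on the information that the representation retains, and not on the model that computes it. For binary attributes and labels we determine this rate up to a constant (Theorems~\ref{thm:main} and~\ref{thm:tight}).
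\item \textbf{An equivalence with cryptography:} For multi-class tasks, the number of sources needed is characterized by conditional disclosure of secrets. It is superpolynomial in the bit lengths of the representation and the label (Theorem~\ref{thm:cds}).
\item \textbf{An optimal transfer head:} A regularizer that needs no target data removes the logarithm and all dependence on the number of labels and groups. Its rate is minimax optimal (Theorems~\ref{thm:head} and~\ref{thm:minimax}).
\end{enumerate}

\section{Related Work}

Our question combines domain generalization with fair representation learning.

\paragraph{Domain Generalization}
Domain adaptation bounds compare a source with a given target through a divergence \citep{bendavid}. We instead draw domains from a distribution, following \citet{baxter} and \citet{blanchard}. In that model, \citet{dhs} characterize the number of domains needed for low error, up to logarithmic factors, by a shattering dimension of the hypothesis class and the domain family. \citet{dgh} improve the number of labeled examples and treat adversarially chosen domains. We have no hypothesis class, and our guarantee covers classifiers chosen after the target is known.

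\paragraph{Fairness in Machine Learning}
Equalized odds is due to \citet{hardt}. Fair representations aim to make every downstream classifier fair \citep{zemel,louizos,madras}. \citet{gitiaux} show that $\chi^2$ mutual information governs whether such a guarantee extends to new individuals in the same domain. \citet{lechner} prove that it cannot extend to all domains. Our results describe how it extends to most of them.

\paragraph{Domain Generalization \& Fairness}
\citet{chen} and \citet{pham} continue the line of \citet{schumann}, with bounds in terms of the size of the shift. \citet{kearns} prove generalization over random tasks for a notion of individual fairness. The closest work is that of \citet{oneto}. They learn a norm-bounded linear representation from $m$ random tasks, and show that equality of group means generalizes to a new task, with an error term of order $m^{-1/2}$. We treat arbitrary encoders and the whole conditional law of the representation, and we obtain fast rates with matching lower bounds.

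\paragraph{Techniques}
Relative entropy is known to control the Rademacher complexity of linear functionals \citep{kakade}, which leads to rates of order $m^{-1/2}$. Multiscale approximation of squared functionals comes from work on restricted isometries \citep{bourgain,haviv}. Paying for all scales from one entropy budget is the entropic descent method of \citet{bik1,bik2}, and our proof has the same architecture. Our addition is a coding step (Lemma~\ref{lem:step}) that works for Hellinger distances and charges rare groups in proportion to their mass. We combine it with offset symmetrization \citep{liang}. Theorem~\ref{thm:head} uses the stability method \citep{bousquet,shalev}. Conditional disclosure of secrets was introduced by \citet{gertner}, and we use a protocol of \citet{lvw}.

\section{Problem Formulation}

Let $P$ be a reference population with full support on a feature space $\X$. All spaces are finite, but no bound depends on $|\X|$. Logarithms are natural unless marked otherwise. The symbols $C$ and $c_0$ denote positive absolute constants that may change between uses.

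A \emph{domain} $T$ is a joint distribution of features $X\in\X$, a sensitive attribute $A\in\mathcal A$ and a label $Y\in\mathcal Y$, such that
\begin{equation}\label{eq:shift}
T(X=x)\le B\,P(x)\qquad\text{for all }x\in\X .
\end{equation}
Here $B\ge1$ limits the population shift. The dependence of $A$ and $Y$ on $X$ is arbitrary and may differ completely between domains. A \emph{cell} is a pair $(a,y)$, and $K=|\mathcal A||\mathcal Y|$ is the number of cells.

When $A$ and $Y$ are binary, the cells are the four quadrants of \citet{schumann}. We call such a domain \emph{balanced} if each quadrant has probability $1/4$. Rebalancing does not change any group's false positive or false negative rate. If the quadrants are disjoint subpopulations of $P$, each of mass at least $\nu$, then the balanced domain satisfies \eqref{eq:shift} with $B=1/(4\nu)$.

A \emph{representation} $Q$ draws an output $Z\sim Q(\cdot\mid X)$, in the same way in every domain. We write $I(Q)$ for the mutual information of $X$ and $Z$ when $X\sim P$. An \emph{$r$-bit} representation has $Z\in\{0,1\}^r$, and hence $I(Q)\le r\log2$. A classifier is a one-bit representation. In a binary domain, the largest equalized odds distance that a customer can reach is
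\[
\Delta_T(Q)\triangleq\max_{g}\sum_{y\in\{0,1\}}\big|\E_T[g(Z)\mid A=0,Y=y]-\E_T[g(Z)\mid A=1,Y=y]\big| ,
\]
where $g$ ranges over all functions with values in $[0,1]$.

We measure unfairness with the squared Hellinger distance $H^2(\mu,\mu')=1-\sum_z\sqrt{\mu(z)\mu'(z)}$. It is related to total variation by
\begin{equation}\label{eq:tv}
H^2\le\TV\le\sqrt{1-(1-H^2)^2}\le\sqrt2\,H .
\end{equation}
Let $Q_T^{a,y}$ be the law of $Z$ in cell $(a,y)$ of $T$. The \emph{unfairness} of $Q$ in $T$ is
\[
U_T(Q)\triangleq\sum_yT(y)\sum_{a,a'}T(a\mid y)\,T(a'\mid y)\,H^2\big(Q_T^{a,y},Q_T^{a',y}\big)\in[0,1].
\]
Cells of probability zero are omitted throughout. The unfairness vanishes exactly when $Z$ is independent of $A$ given $Y$, that is, when every downstream classifier satisfies equalized odds. In a balanced binary domain $U_T(Q)=\frac14\sum_yH^2(Q_T^{0,y},Q_T^{1,y})$, so \eqref{eq:tv} gives
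\begin{equation}\label{eq:gap}
2\,U_T(Q)\le\Delta_T(Q)\le4\sqrt{U_T(Q)} .
\end{equation}

The sources $S_1,\dots,S_m$ and the target $T$ are drawn independently from an unknown distribution $\Pi$ over domains. The source and target unfairness are
\[
\Us(Q)\triangleq\frac1m\sum_{i=1}^mU_{S_i}(Q),\qquad\Ut(Q)\triangleq\E_{T\sim\Pi}\,U_T(Q).
\]
As in the bounds of \citet{schumann}, unfairness in a source is a population quantity. We count domains, and not the examples within them. The vendor may choose $Q$ from the sources in any way. We want an inequality
\begin{equation}\label{eq:goal}
\Ut(Q)\le(1+\eta)\,\Us(Q)+\epsilon
\end{equation}
that holds for all such choices at once. How small can $\epsilon$ be?

\section{Bounds on Fairness in an Unseen Domain}

The class of all encoders has no capacity bound independent of $|\X|$, even with one output bit. Nevertheless \eqref{eq:goal} holds uniformly over it. Proofs of all five theorems are in Appendix~\ref{app:proofs}.

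\begin{theorem}\label{thm:main}
Let $\Pi$ be any distribution over domains, and let $R>0$, $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the sources, every representation $Q$ with $I(Q)\le R$ satisfies
\[
\Ut(Q)\le(1+\eta)\,\Us(Q)+\frac{C\log(2/\eta)}{\eta}\cdot\frac{KB}{m}\left(R\log\Big(e+\frac{m}{BR}\Big)+\log\frac1\delta\right).
\]
\end{theorem}

Firstly, the bound contains no divergence between a source and the target. The attributes of distinct domains may even be statistically independent of one another. An encoder that retains little information cannot reveal many unrelated attributes. If it reveals many related ones, then some of them are likely to appear among the sources. The theorem shows that nothing worse happens between these extremes.

Secondly, the guarantee extends to the customers. Suppose the domains are balanced and binary. By \eqref{eq:gap} and Markov's inequality, with probability at least $1-\delta$, every $r$-bit representation with $\Us(Q)=0$ satisfies
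\begin{equation}\label{eq:tail}
\Pr_{T\sim\Pi}\big[\Delta_T(Q)\ge\alpha\big]\le\frac{CB}{\alpha^2m}\left(r\log\Big(e+\frac m{Br}\Big)+\log\frac1\delta\right)\qquad\text{for all }\alpha>0 .
\end{equation}
Outside this fraction of domains, even a customer who tries to discriminate cannot reach a gap of $\alpha$ from $Z$.

Lastly, the size of the model plays no role. A classifier has $r=1$ however many parameters it has. For classifiers, Appendix~\ref{app:rad} gives a slower additive bound by standard tools.

Every factor in the rate is necessary, including the logarithm and its argument.

\begin{theorem}\label{thm:tight}
For all positive integers $B,r,m$ there are a population $P$ and a distribution $\Pi$ over balanced binary domains with the following property. With probability at least $1/2$ over the sources, some deterministic $r$-bit representation has $\Us(Q)=0$ and
\[
\Pr_{T\sim\Pi}\big[\text{one of the bits of $Z$ equals $A$ in }T\big]\ge c_0\min\Big\{1,\frac{Br}m\log\Big(e+\frac m{Br}\Big)\Big\}.
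\]
\end{theorem}

In such a target $U_T(Q)=1/2$. Integrating Theorem~\ref{thm:main} over $\delta$, we obtain the rate of natural transfer for balanced binary domains:
\[
\sup_{P,\Pi}\ \E\max\big\{\Ut(Q):Q\text{ is $r$-bit},\ \Us(Q)=0\big\}=\Theta\Big(\min\Big\{1,\frac{Br}m\log\Big(e+\frac m{Br}\Big)\Big\}\Big).
\]

We now turn to tasks with many labels. Theorem~\ref{thm:main} pays a factor $K$, although a cell takes only $\log_2K$ bits to write down. One might expect that $\log K$ suffices. It does not, and the true dependence is a question in cryptography.

\begin{definition}
Consider finitely supported distributions $\Pi$ over domains in which $B=1$, $Y\in\{0,1\}^r$, and $A$ is a uniform bit independent of $Y$. Let $N(r)$ be the largest $m$ for which some $P$ and some such $\Pi$ give
\[
\E\max\big\{\Ut(Q):Q\text{ is $r$-bit},\ \Us(Q)=0\big\}\ge1/8 .
\]
\end{definition}

\begin{definition}
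In \emph{conditional disclosure of secrets} for $M$ indices, Alice holds $D\in\{0,1\}^M$ and Bob holds $i\in[M]$. Both know a secret bit $s$ and a shared random variable $\omega$ with finitely many values. Each sends one message, computed from their own input, $s$ and $\omega$. If $D_i=0$, the joint law of the messages must be the same for $s=0$ and $s=1$. If $D_i=1$, the two laws must have total variation distance at least $0.9$. Let $\CDS(r)$ be the largest $M$ for which $r$-bit messages suffice.
\end{definition}

\begin{theorem}\label{thm:cds}
There is an integer $C$ such that, for all $r\ge1$,
\[
\lfloor\CDS(r)/2\rfloor\le N(r)\le\CDS(Cr).
\]
In particular, $N(r)\ge r^{\,c_0\log r/\log\log r}$ for all large $r$.
\end{theorem}

So the factor $K$ in Theorem~\ref{thm:main} cannot be replaced by any power of $\log K$. Replacing it by $K^{o(1)}$ would prove that conditional disclosure needs messages of length growing faster than $\log M$. To our knowledge, the best lower bounds for that problem are logarithmic \citep{gay}. In the other direction, a substantially worse example of failed transfer would give a better cryptographic protocol.

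\section{Modeling for Unseen Domains}

Theorems~\ref{thm:tight} and~\ref{thm:cds} concern the worst representation that is fair in the sources. Can training select a better one? \citet{schumann} add a transfer head that aligns source data with target data. We have no target data, so our transfer head instead keeps the encoder close to a fixed noisy one.

Fix an output alphabet and a reference representation $Q_0$ whose probabilities are all positive. Let
\[
\Omega(Q)=\E_{X\sim P}\,\KL\big(Q(\cdot\mid X)\,\|\,Q_0(\cdot\mid X)\big).
\]
This term is familiar from variational encoders \citep{louizos,alemi}, and it involves neither labels nor attributes. Let $\mathcal C$ be a nonempty closed convex set of representations, and let $L$ be a continuous convex task loss. Both are fixed before the sources are drawn. The expected loss of a fixed prediction head is linear in $Q$, so accuracy can enter through $L$ or as a constraint in $\mathcal C$. We train
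\begin{equation}\label{eq:loss}
\widehat Q=\argmin_{Q\in\mathcal C}\ \underbrace{L(Q)}_{\text{task}}+\underbrace{\lf\,\Us(Q)}_{\text{fairness head}}+\underbrace{\ltr\,\Omega(Q)}_{\text{transfer head}} .
\end{equation}

\begin{theorem}\label{thm:head}
Let $\lf>0$, $\eta\in(0,1)$ and $\ltr=2B\lf/(\eta m)$. For every $\Pi$ and every number of cells,
\[
\E\big[L(\widehat Q)+(1-\eta)\lf\,\Ut(\widehat Q)\big]\le\min_{Q\in\mathcal C}\left[L(Q)+\lf\Big(\Ut(Q)+\frac{2B\,\Omega(Q)}{\eta m}\Big)\right].
\]
In particular, suppose $\mathcal C$ consists of $r$-bit representations and contains one with $\Ut=0$. Then the choices $L=0$, $\eta=1/2$ and $Q_0$ uniform give $\E\,\Ut(\widehat Q)\le6Br/m$.
\end{theorem}

The first statement does not assume that a perfectly fair and accurate representation exists. It compares $\widehat Q$ with the best trade-off available to a vendor who knows $\Pi$. The second statement cannot be improved by any training method.

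\begin{theorem}\label{thm:minimax}
For all positive integers $B,r,m$ there are a population $P$, a list of $r$ binary prediction tasks, and a finite family of distributions $\Pi$ over balanced binary domains with the following properties. Let $\mathcal C$ be the closed convex set of $r$-bit representations whose bits are Bayes optimal predictions for the $r$ tasks. For each $\Pi$ in the family, some $Q\in\mathcal C$ has $\Ut(Q)=0$. Yet every randomized learner that maps $m$ sources to a member $\widehat Q$ of $\mathcal C$ has, for some $\Pi$ in the family,
\[
\E\,\Ut(\widehat Q)\ge\tfrac1{128}\min\{1,Br/m\}.
\]
\end{theorem}

Table~\ref{tab:rates} compares the two kinds of transfer. With binary labels, the transfer head saves exactly a logarithm. With many labels, it reduces the number of sources from superpolynomial to linear.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Domains & Worst source-fair representation & With transfer head\\
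\midrule
Binary $A$ and $Y$, $m\ge Br$ & $\Theta\big(\frac{Br}m\log(e+\frac m{Br})\big)$ & $\Theta(Br/m)$\\[3pt]
Binary $A$, $r$-bit $Y$, $B=1$ & at least $1/8$ at $m=r^{\,c_0\log r/\log\log r}$ & $O(r/m)$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected target unfairness of $r$-bit representations. The last column assumes that $\mathcal C$ contains a representation with $\Ut=0$.}
\label{tab:rates}
\end{table}

\section{Synthetic Examples}\label{sec:examples}

Two constructions give the lower bounds, and show how transfer can fail.

\paragraph{Independent Traits}
A person has a region $b\in[B]$ and an $r\times M$ array of bits $X_{l,j}$, and $P$ is uniform. In domain $(b,l,j)$, the population is region $b$, the attribute is $A=X_{l,j}$, and $Y$ is an independent uniform bit. This domain is balanced and satisfies \eqref{eq:shift}. We call the $M$ domains that share $(b,l)$ a \emph{block}.

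An encoder can publish, from each block, one trait that no source protects. It is then perfectly fair in every source. Such traits remain available until the sources have covered whole blocks, and this coupon collector effect is the logarithm in Theorem~\ref{thm:tight}. For Theorem~\ref{thm:minimax} we take $M=2$, and let accuracy force the encoder to use at least one trait in each block.

\paragraph{Labels That Unlock the Attribute}
Take a protocol for conditional disclosure with $M$ indices. A person is a pair $X=(s,\omega)$, where $s$ is a uniform bit independent of $\omega$. In domain $T_i$ the attribute is the secret $s$, and the label is Bob's message on input $i$. All domains thus share one population and one attribute, and only the task changes.

Set $D_i=0$ for the source tasks and $D_i=1$ for the others, and let $Z$ be Alice's message on input $D$. The privacy of the protocol is exactly equalized odds in the sources. Its correctness says that, in every other task, $Z$ separates the two groups once the label is fixed.

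\section{Conclusion}

When domains are drawn from a common distribution, fairness in enough sources forces fairness in most unseen targets. For binary attributes and labels we found the sharp rate, which depends only on the population shift, the length of the representation and the number of sources. For many labels, natural transfer is governed by conditional disclosure of secrets, while an entropy term attains the optimal rate. We have not determined the growth of $N(r)$, which by Theorem~\ref{thm:cds} amounts to determining that of $\CDS(r)$. Our bounds also leave aside the cost of estimating unfairness within each source, and the cost of solving \eqref{eq:loss}.

\appendix

\section{A Rademacher Bound for Classifiers}\label{app:rad}

For $g:\X\to[0,1]$, the equal opportunity distance is
\[
\Delta_{\mathit{EOp}_T}(g)=\big|\E_T[g\mid A=0,Y=0]-\E_T[g\mid A=1,Y=0]\big|.
\]
The following bound has the additive form considered by \citet{schumann}. It is not used elsewhere.

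\begin{proposition}
Let the domains be balanced and binary. With probability at least $1-\delta$, every $g:\X\to[0,1]$ satisfies
\[
\E_{T\sim\Pi}\,\Delta_{\mathit{EOp}_T}(g)\le\frac1m\sum_{i=1}^m\Delta_{\mathit{EOp}_{S_i}}(g)+\sqrt{\frac{8B}m}+\sqrt{\frac{\log(1/\delta)}{2m}} .
\]
\end{proposition}

\begin{proof}
Each quadrant has density at most $4B$ with respect to $P$. So the difference $h_T$ of the densities of the two negative quadrants has $\|h_T\|^2\le8B$ in $L^2(P)$. Also $\Delta_{\mathit{EOp}_T}(g)=|\langle h_T,g-\frac12\rangle|$ and $\|g-\frac12\|\le\frac12$. By symmetrization and contraction, with independent uniform signs $\sigma_i$, the expected largest deviation is at most $\frac1m\E\|\sum_i\sigma_ih_{S_i}\|\le\sqrt{8B/m}$. McDiarmid's inequality gives the last term.
\end{proof}

\section{Proofs}\label{app:proofs}

We write $p(f)=\sum_xp(x)f(x)$, and $\|\cdot\|$ is now the Euclidean norm. The map $(T,Q)\mapsto U_T(Q)$ is continuous for each output alphabet, so the suprema below are measurable.

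For a domain $T$ and a cell $c$, define
\[
w_{T,c}(x)=\frac{T(x,c)}{B\,P(x)} .
\]
By \eqref{eq:shift}, $\sum_cw_{T,c}\le1$ pointwise, and $\sum_cP(w_{T,c})=1/B$. The vectors $e_y(a,y')=\mathbf 1\{y'=y\}\sqrt{T(a\mid y)}$ are orthonormal. Let $O_T$ be the orthogonal projection onto their orthogonal complement. For a distribution $p$ on $\X$, put
\[
v_T(p)=\Big\|O_T\Big(\sqrt{p(w_{T,c})}\Big)_c\Big\|\in[0,1].
\]

\begin{lemma}\label{lem:geometry}
The function $U_T$ is convex, and it has the following two properties.
\begin{enumerate}
\item[(a)] Let $X\sim P$ and $Z\sim Q(\cdot\mid X)$, and let $p_z$ be the law of $X$ given $Z=z$. Then $U_T(Q)=B\,\E\,v_T(p_Z)^2$.
\item[(b)] $\big(\sqrt{U_T(Q)}-\sqrt{U_T(Q')}\big)^2\le B\,\E_{X\sim P}\sum_z\big(\sqrt{Q(z\mid X)}-\sqrt{Q'(z\mid X)}\big)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity holds because $H^2$ is jointly convex and $Q_T^{a,y}$ is linear in $Q$. Let $\xi_z(c)=\big(\sum_xT(x,c)Q(z\mid x)\big)^{1/2}$. Then
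\[
\sum_z\|O_T\xi_z\|^2=\sum_z\Big(\|\xi_z\|^2-\sum_y\langle\xi_z,e_y\rangle^2\Big)=1-\sum_yT(y)\sum_z\Big(\sum_aT(a\mid y)\sqrt{Q_T^{a,y}(z)}\Big)^2=U_T(Q).
\]
Part (a) follows from $\xi_z(c)^2=B\Pr[Z=z]\,p_z(w_{T,c})$.

For (b), the triangle inequality and $\|O_T\|\le1$ bound the left side by $\sum_z\|\xi_z-\xi'_z\|^2$. The function $(u,u')\mapsto(\sqrt u-\sqrt{u'})^2$ is convex and homogeneous of degree one, and hence subadditive. So this sum is at most $\sum_{x,c}T(x,c)\sum_z\big(\sqrt{Q(z\mid x)}-\sqrt{Q'(z\mid x)}\big)^2$. Now apply \eqref{eq:shift}.
\end{proof}

\subsection{The Natural Transfer Bound}

By Lemma~\ref{lem:geometry}(a), it suffices to control one posterior $p$ at a time, at a cost linear in $\KL(p\|P)$. We will describe the numbers $\sqrt{p(w_{S_i,c})}$ to a decoder with increasing precision. The decoder keeps a guess at $p$, and each costly symbol moves that guess closer in relative entropy.

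Throughout this subsection, $\varepsilon\in(0,1]$ and $\beta=8+\log(1/\varepsilon)$. The first lemma designs a single symbol. In it, $a$ is the true value and $b$ is the decoder's guess, both in rescaled units.

\begin{lemma}\label{lem:step}
Let $b>0$ and $\mathcal K_b=\{k\in\mathbb Z:\sqrt b+k>0\}$. There are a positive probability vector $(\pi_k)_{k\in\mathcal K_b}$ and real numbers $(t_k)_{k\in\mathcal K_b}$, depending only on $b$ and $\varepsilon$, with the following property. For every $a\ge0$, some $k\in\mathcal K_b$ satisfies $|\sqrt a-\sqrt b-k|\le1$ and
\[
\log\frac1{\pi_k}\le\beta\,G(t_k)+4\varepsilon\min\{1,a^2\},\qquad\text{where }G(t)=ta-b(e^t-1).
\]
\end{lemma}

\begin{proof}
For $k\ne0$, set
\[
b_k=(\sqrt b+k)^2,\qquad t_k=\log\frac{b_k}b,\qquad h_k=b_k\log\frac{b_k}b-b_k+b,\qquad\pi_k=e^{-\beta h_k}.
\]
The inequality $\log u\ge1-1/u$, at $u=\sqrt{b_k/b}$, gives $h_k\ge(\sqrt{b_k}-\sqrt b)^2=k^2$.

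If $b\le1$, then $k\ge1$ and $b_k>1$. Since $u\log(u/b)-u+b$ increases for $u\ge b$, we then also have $h_k\ge\log(1/b)-1$. So, with $\mu=\min\{1,b^2\}$, we have $e^{-2h_k}\le e^2\mu$ for every $b$. Therefore
\[
\sum_{k\ne0}\pi_k\le e^2\mu\sum_{k\ne0}e^{-(\beta-2)k^2}\le3e^{4-\beta}\mu\le\frac{\varepsilon\mu}8 .
\]
Let $\pi_0=1-\sum_{k\ne0}\pi_k$, so that $\log(1/\pi_0)\le\varepsilon\mu/4$. Let $t_0=-\tau$, where $\tau=\varepsilon\mu/(\beta b)\le1$.

Suppose first that $|\sqrt a-\sqrt b|>1$. Take $k$ with the sign of $\sqrt a-\sqrt b$ and with $|k|=\lceil|\sqrt a-\sqrt b|\rceil-1$. Then $\sqrt b+k$ lies strictly between $\sqrt b$ and $\sqrt a$, and within $1$ of $\sqrt a$. Hence $k\in\mathcal K_b$ and $t_k(a-b_k)\ge0$. It follows that $G(t_k)\ge h_k$, which proves the claim in this case.

Suppose now that $|\sqrt a-\sqrt b|\le1$, and take $k=0$. Since $1-e^{-\tau}\ge\tau/2$, we have $G(t_0)\ge\tau(b/2-a)$. Thus
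\[
\log\frac1{\pi_0}-\beta\,G(t_0)\le\varepsilon\mu\Big(\frac ab-\frac14\Big).
\]
If $a\le b/4$, this is at most $0$. Otherwise, note that $\mu a/b=a\min\{b,1/b\}$. This is at most $ab\le4a^2$. It is also at most $4$, because $a\le(\sqrt b+1)^2\le4\max\{1,b\}$.
\end{proof}

Put $\theta_s=2^{-s}$. A \emph{code} is an infinite sequence $\mathbf k=(k^1,k^2,\dots)$ of vectors in $\mathbb Z^n$. Its prefix of length $s$ is denoted $\mathbf k^{\le s}$.

\begin{lemma}\label{lem:code}
Let $f_1,\dots,f_n:\X\to[0,1]$, none of them identically zero. For each $s\ge1$ there are a probability distribution $\pi^s$ on prefixes of length $s$, and a map $\phi^s$ from its support to $\mathbb R^n$, with the following properties. Truncating a prefix drawn from $\pi^{s+1}$ gives one drawn from $\pi^s$. Every distribution $p$ on $\X$ has a code $\mathbf k$ such that
\[
\big|\phi^s_j(\mathbf k^{\le s})-\sqrt{p(f_j)}\big|\le\theta_s\quad\text{for all $s$ and $j$},
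\]
\[
\sum_{s\ge1}\theta_s^2\log\frac1{\pi^s(\mathbf k^{\le s})}\le\frac43\Big(\beta\,\KL(p\|P)+11\varepsilon\sum_{j=1}^np(f_j)\Big).
\]
\end{lemma}

\begin{proof}
The decoder holds a distribution $q$ with full support, initially $P$. In sweep $s=1,2,\dots$ it visits $j=1,\dots,n$ in order. At each visit it sets $b=q(f_j)/\theta_s^2>0$ and reads a symbol $k\in\mathcal K_b$. It outputs $\phi^s_j=\theta_s(\sqrt b+k)$, and replaces $q$ by $q'\propto q\,e^{t_kf_j}$. Let $\pi^s$ be the law of the first $s$ sweeps when each symbol is drawn with its probability $\pi_k$ from Lemma~\ref{lem:step}. None of this depends on $p$.

Given $p$, choose each symbol by applying Lemma~\ref{lem:step} with $a=p(f_j)/\theta_s^2$. This gives the accuracy claim. For $f\in[0,1]$ we have $e^{tf}\le1+f(e^t-1)$, so each visit satisfies
\[
\KL(p\|q)-\KL(p\|q')=t_k\,p(f_j)-\log q(e^{t_kf_j})\ge t_k\,p(f_j)-q(f_j)(e^{t_k}-1)=\theta_s^2\,G(t_k).
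\]
The left sides telescope. Over any finite number of sweeps their sum is at most $\KL(p\|P)$.

Let $\ell_s\ge0$ be the sum of $\log(1/\pi_k)$ over sweep $s$. Lemma~\ref{lem:step} now gives
\[
\sum_s\theta_s^2\ell_s\le\beta\,\KL(p\|P)+4\varepsilon\sum_j\sum_s\min\Big\{\theta_s^2,\frac{p(f_j)^2}{\theta_s^2}\Big\}.
\]
Split the inner sum according to whether $\theta_s^2\le p(f_j)$. Each part is a geometric series of sum at most $\frac43p(f_j)$. So the last term is at most $11\varepsilon\sum_jp(f_j)$. Finally, $\log(1/\pi^s(\mathbf k^{\le s}))=\ell_1+\dots+\ell_s$, and $\sum_{s'\ge s}\theta_{s'}^2=\frac43\theta_s^2$.
\end{proof}

\begin{lemma}\label{lem:offset}
Fix domains $S_1,\dots,S_m$. Let $\kappa\in(0,1/32]$ and $\gamma=32\kappa\log_2(1/\kappa)$, and let $\sigma$ be uniform on $\{\pm1\}^m$. There is a function $W(\sigma)>0$ with $\E W=1$ such that, for all $\sigma$ and all representations $Q$,
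\[
\sum_{i=1}^m(\sigma_i-\gamma)\,U_{S_i}(Q)\le\frac{KB}{3\kappa}\Big(4\beta\,I(Q)+\frac{44\,\varepsilon m}B+\log W(\sigma)\Big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:code} to the functions $w_{S_i,c}$, indexed by the pairs $(i,c)$. Let $\rho_s=\sqrt K\,\theta_s$ and $\lambda_s=\kappa/\rho_s^2$. As functions of a prefix of length $s\ge1$, define
\[
u_i^s=\Big(\big\|O_{S_i}(\phi^s_{i,c})_c\big\|-\rho_s\Big)_+,\qquad d_i^s=(u_i^s)^2-(u_i^{s-1})^2,
\]
where $u_i^0=0$. Put
\[
W_s(\sigma)=\E_{\mathbf k^{\le s}\sim\pi^s}\prod_{i=1}^m\frac{\exp(\lambda_s\sigma_id_i^s)}{\cosh(\lambda_sd_i^s)},\qquad W=\sum_{s\ge1}3\theta_s^2\,W_s .
\]
Each $W_s$ lies in $(0,2^m]$ and has mean $1$. Since $\sum_{s\ge1}3\theta_s^2=1$, we have $\E W=1$.

Now fix a distribution $p$, evaluate $u_i^s$ and $d_i^s$ on its code, and write $v_i=v_{S_i}(p)$. Each of at most $K$ coordinates is accurate to $\theta_s$. Hence
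\[
\max\{0,v_i-2\rho_s\}\le u_i^s\le v_i .
\]
This also holds for $s=0$, because $v_i\le1\le\rho_0$. It follows that
\[
\sum_{s\ge1}d_i^s=v_i^2,\qquad|d_i^s|\le\min\{v_i^2,\ 8v_i\rho_s\}.
\]
Keeping only the term of $W_s$ that belongs to this code gives
\begin{equation}\label{eq:level}
\sum_i\sigma_id_i^s\le\frac1{\lambda_s}\Big(\log W_s+\log\frac1{\pi^s(\mathbf k^{\le s})}+\sum_i\log\cosh(\lambda_sd_i^s)\Big).
\end{equation}
We sum \eqref{eq:level} over $s$, using $1/\lambda_s=K\theta_s^2/\kappa$. By concavity of the logarithm, the first terms sum to at most $\frac K{3\kappa}\log W$. Lemma~\ref{lem:code} bounds the sum of the second terms.

For the third terms, fix $i$. If $v_i=0$ they all vanish. Otherwise let $x_s=\rho_s/v_i$, a sequence that halves at each step. Since $\log\cosh u\le\min\{u^2/2,|u|\}$,
\[
\frac1{\lambda_s}\log\cosh(\lambda_sd_i^s)\le v_i^2\min\Big\{\frac\kappa{2x_s^2},\ 32\kappa,\ 8x_s\Big\}.
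\]
The minima with $x_s>1/8$ sum to at most $\frac43\cdot32\kappa$. Those with $x_s\le4\kappa$ sum to at most $64\kappa$. There are at most $\log_2(1/\kappa)-4$ others, each at most $32\kappa$. The total is at most $\gamma$. We conclude that, for every $p$,
\[
\sum_i(\sigma_i-\gamma)\,v_{S_i}(p)^2\le\frac K{3\kappa}\Big(4\beta\,\KL(p\|P)+44\,\varepsilon\sum_{i,c}p(w_{S_i,c})+\log W\Big).
\]
Set $p=p_Z$, take expectations over $Z$, and multiply by $B$. The claim follows from Lemma~\ref{lem:geometry}(a), since $\E\,\KL(p_Z\|P)=I(Q)$ and $\E\sum_cp_Z(w_{S_i,c})=1/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa=c_0\eta/\log(2/\eta)$, with $c_0$ small enough that $\kappa\le1/32$ and $\gamma\le\eta/3$ for all $\eta\in(0,1]$. Let
\[
\varepsilon=\min\{1,BR/m\},\qquad\Lambda=\log\Big(e+\frac m{BR}\Big),\qquad\zeta=\frac{KB}{3\kappa}.
\]
Then $\beta\le9\Lambda$ and $\varepsilon m/B\le R$, so $4\beta R+44\varepsilon m/B\le80R\Lambda$. All suprema below are over representations with $I(Q)\le R$. For $\mathbf S=(S_1,\dots,S_m)$, define
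\[
\Phi(\sigma,\mathbf S)=\sup_Q\sum_i(\sigma_i-\gamma)U_{S_i}(Q),\qquad\Psi(\mathbf S)=m\sup_Q\big[(1-\gamma)\Ut(Q)-(1+\gamma)\Us(Q)\big].
\]
Lemma~\ref{lem:offset} gives $\E_\sigma e^{\Phi(\sigma,\mathbf S)/\zeta}\le e^{80R\Lambda}$ for every $\mathbf S$.

Let $\mathbf S'$ be an independent copy of $\mathbf S$. Then $\Psi(\mathbf S)$ is at most the expectation over $\mathbf S'$ of
\[
\sup_Q\sum_i\Big[\big(U_{S_i'}(Q)-U_{S_i}(Q)\big)-\gamma\big(U_{S_i'}(Q)+U_{S_i}(Q)\big)\Big].
\]
Exchanging $S_i$ and $S_i'$ whenever $\sigma_i=-1$ does not change the law of this supremum. After the exchange it is at most $\Phi(\sigma,\mathbf S')+\Phi(-\sigma,\mathbf S)$. The Jensen and Cauchy--Schwarz inequalities therefore give
\[
\E\,e^{\Psi/(2\zeta)}\le e^{80R\Lambda}.
\]
By Markov's inequality, $\Psi\le2\zeta\big(80R\Lambda+\log(1/\delta)\big)$ with probability at least $1-\delta$. Divide by $(1-\gamma)m$, and use $1-\gamma\ge2/3$ and $(1+\gamma)/(1-\gamma)\le1+\eta$.
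\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $x=m/(Br)$, and let $M$ be the least integer with $M\ge2$ and $M\log_4M\ge x$. Then $M\le C\max\{1,x/\log(e+x)\}$. Take the independent traits of Section~\ref{sec:examples}, with $\Pi$ uniform on the $n=BrM$ domains.

A given domain is missing from the sources with probability
\[
(1-1/n)^m\ge4^{-m/n}=4^{-x/M}\ge1/M .
\]
Call a block \emph{covered} if all of its domains appear among the sources. Multinomial counts are negatively associated \citep{dubhashi}, so the probability that several counts are all positive is at most the product of the individual probabilities. Hence a block is covered with probability at most $(1-1/M)^M\le1/e$. By Markov's inequality, at least a quarter of the blocks are uncovered with probability at least $1-4/(3e)>1/2$.

In each uncovered block $(b,l)$, choose a missing domain $(b,l,j_{b,l})$. For a person in region $b$, let $Z_l=X_{l,j_{b,l}}$ if $(b,l)$ is uncovered, and $Z_l=0$ otherwise. In every source, $Z$ is a function of bits that are independent of $(A,Y)$, so $\Us(Q)=0$. In each chosen domain $Z_l=A$. The chosen domains have total probability at least $1/(4M)$.
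\end{proof}

\subsection{Conditional Disclosure of Secrets}

We use the following theorem of \citet{lvw}. For $M$ indices, there is a conditional disclosure protocol with messages of $2^{O(\sqrt{\log M\log\log M})}$ bits. Its two message laws are identical when $D_i=0$ and have disjoint supports when $D_i=1$.

\begin{proof}[Proof of Theorem~\ref{thm:cds}]
If $A$ is a uniform bit independent of $Y$, the definition of $U_T$ gives
\begin{equation}\label{eq:joint}
U_T(Q)=\tfrac12H^2\big(\mathrm{law}(Y,Z\mid A=0),\ \mathrm{law}(Y,Z\mid A=1)\big).
\end{equation}

\emph{From a protocol to failed transfer.} Take a protocol with $r$-bit messages for $M$ indices, and form the domains $T_1,\dots,T_M$ of Section~\ref{sec:examples}. Privacy for the database $D=0$ shows that Bob's message is independent of $s$. So $A$ is independent of $Y$ in every $T_i$.

Let $\Pi$ choose an index uniformly, and let $m\le M/2$. Define $D$ and $Z$ from the source indices as in Section~\ref{sec:examples}. By \eqref{eq:joint}, $U_{T_i}(Q)=0$ for each source index. For every other index the total variation distance is at least $0.9$. Then \eqref{eq:tv} gives $H^2\ge1-\sqrt{0.19}>1/2$, and so $U_{T_i}(Q)>1/4$. At least half of the indices are of this kind, so $\Ut(Q)\ge1/8$. This proves the first inequality.

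\emph{From failed transfer to a protocol.} Let $P$, $\Pi$ and $m$ satisfy the condition defining $N(r)$. Apply Theorem~\ref{thm:main} with $K=2^{r+1}$, $B=1$, $R=r$ and $\eta=1$, and integrate over $\delta$. This gives $1/8\le C2^r(r/m)\log(e+m/r)$. Hence $\log m=O(r)$, and in particular $N(r)$ is finite.

For each list $\mathbf S$ of $m$ sources, fix an $r$-bit representation $Q_{\mathbf S}$ that maximizes $\Ut$ subject to $\Us=0$. A \emph{table} consists of $2m$ independent draws $T_1,\dots,T_m,T_1',\dots,T_m'$ from $\Pi$. For $D\in\{0,1\}^m$, let $\mathbf S(D)$ have $i$-th entry $T_i$ if $D_i=0$, and $T_i'$ if $D_i=1$. Write $Q_D=Q_{\mathbf S(D)}$.

If $D_i=0$, then $U_{T_i}(Q_D)=0$ for every table. If $D_i=1$, then $T_i$ is independent of $\mathbf S(D)$, which has law $\Pi^m$. So in this case $\E\,U_{T_i}(Q_D)\ge1/8$.

As in \citet{newman}, a short list of tables suffices. Draw $256m$ independent tables. For each pair $(D,i)$ with $D_i=1$, Hoeffding's inequality shows that the average of $U_{T_i}(Q_D)$ over the tables is below $1/16$ with probability at most $e^{-2m}$. There are at most $m2^m<e^{2m}$ pairs. We can therefore fix tables for which all these averages are at least $1/16$.

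The protocol is as follows. The shared randomness consists of a uniform table number $J$, an independent person $X\sim P$, and independent coins for the two draws below. Both parties use table $J$.
\begin{itemize}
\item Alice draws $Z\sim Q_D(\cdot\mid X)$ and sends $Z$.
\item Bob draws $(A,Y)\sim T_i(\cdot\mid X)$ and sends $(J,Y,A\oplus s)$.
\end{itemize}
Because $B=1$, every domain has feature distribution $P$. So, given $J$, the tuple $(X,A,Y,Z)$ is distributed as in domain $T_i$ with representation $Q_D$. Under either secret, $(J,A\oplus s)$ is uniform. Given $J$ and $A\oplus s=a$, the pair $(Y,Z)$ has its conditional law given $A=a\oplus s$.

By \eqref{eq:joint}, the squared Hellinger distance between the message laws for $s=0$ and $s=1$ is thus twice the average of $U_{T_i}(Q_D)$ over the tables. It is $0$ if $D_i=0$, and at least $1/8$ if $D_i=1$.

Run $18$ independent copies with the same secret. Privacy remains exact. Since $1-H^2$ is multiplicative over independent copies, $D_i=1$ now gives $\TV\ge H^2\ge1-(7/8)^{18}>0.9$. Each message has at most $18\big(r+1+\lceil\log_2(256m)\rceil\big)=O(r)$ bits. This proves the second inequality.

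Finally, take $\log M=c_0(\log r)^2/\log\log r$ with $c_0$ small, rounding $M$ down. For large $r$ the protocol of \citet{lvw} then has messages of at most $r$ bits. The first inequality gives the stated growth of $N(r)$.
\end{proof}

\subsection{Bounds for the Transfer Head}

\begin{proof}[Proof of Theorem~\ref{thm:head}]
Write $\KL_P(Q\|Q')=\E_{X\sim P}\KL(Q(\cdot\mid X)\|Q'(\cdot\mid X))$, and let $F$ be the objective in \eqref{eq:loss}. It is continuous and strictly convex on a compact set. So $\widehat Q$ is unique, and it is a continuous symmetric function of the sources.

We first show that
\begin{equation}\label{eq:growth}
F(Q)-F(\widehat Q)\ge\ltr\,\KL_P(Q\|\widehat Q)\qquad\text{for all }Q\in\mathcal C .
\end{equation}
For $t\in(0,1)$, let $Q_t=(1-t)\widehat Q+tQ$. Direct expansion gives
\[
(1-t)\,\Omega(\widehat Q)+t\,\Omega(Q)-\Omega(Q_t)=(1-t)\KL_P(\widehat Q\|Q_t)+t\,\KL_P(Q\|Q_t).
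\]
The other terms of $F$ are convex, so
\[
0\le F(Q_t)-F(\widehat Q)\le t\big(F(Q)-F(\widehat Q)\big)-t\,\ltr\KL_P(Q\|Q_t).
\]
Divide by $t$ and let $t\downarrow0$. Lower semicontinuity of $\KL$ gives \eqref{eq:growth}.

Now replace $S_1$ by an independent copy $S_1'$, and let $\widehat Q'$ be the new minimizer. Put $V=\KL_P(\widehat Q\|\widehat Q')+\KL_P(\widehat Q'\|\widehat Q)$. Adding \eqref{eq:growth} for the two objectives gives
\[
\ltr V\le\frac{\lf}m\Big(U_{S_1}(\widehat Q')-U_{S_1}(\widehat Q)+U_{S_1'}(\widehat Q)-U_{S_1'}(\widehat Q')\Big).
\]
Let $u_{\rm out}=\E\,\Ut(\widehat Q)$ and $u_{\rm in}=\E\,\Us(\widehat Q)$. By symmetry and independence, $\E\,U_{S_1}(\widehat Q')=u_{\rm out}$ and $\E\,U_{S_1}(\widehat Q)=u_{\rm in}$, and likewise for the other two terms. Hence $\E V\le\eta(u_{\rm out}-u_{\rm in})/B$.

We combine the triangle inequality in $L^2$, Lemma~\ref{lem:geometry}(b), and the inequality $4(\sqrt u-\sqrt{u'})^2\le(u-u')\log(u/u')$. They give
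\[
\big(\sqrt{u_{\rm out}}-\sqrt{u_{\rm in}}\big)^2\le\E\Big(\sqrt{U_{S_1}(\widehat Q')}-\sqrt{U_{S_1}(\widehat Q)}\Big)^2\le\frac B4\,\E V\le\frac\eta4\,(u_{\rm out}-u_{\rm in}).
\]
If $u_{\rm out}>u_{\rm in}$, dividing by $\sqrt{u_{\rm out}}-\sqrt{u_{\rm in}}$ shows that this difference is at most $\frac\eta2\sqrt{u_{\rm out}}$. So $u_{\rm in}\ge(1-\eta)u_{\rm out}$ in every case. For each fixed $Q\in\mathcal C$ we obtain
\[
\E L(\widehat Q)+(1-\eta)\lf\,u_{\rm out}\le\E F(\widehat Q)\le\E F(Q)=L(Q)+\lf\Ut(Q)+\ltr\Omega(Q).
\]
This is the first statement. The second follows from $\Omega(Q)\le r\log2$ and $8\log2<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Take the independent traits of Section~\ref{sec:examples} with $M=2$. Task $l$ is to predict $X_{l,J}$, where $J$ is an independent uniform element of $\{1,2\}$. A prediction $Z_l$ is Bayes optimal exactly when it equals $X_{l,1}$ whenever $X_{l,1}=X_{l,2}$. These linear conditions define $\mathcal C$.

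Let $n=\max\{m,Br,2\}$. For $\chi\in\{1,2\}^{B\times r}$, let $\Pi_\chi$ give mass $1/n$ to each domain $(b,l,\chi_{b,l})$. The remaining mass goes to the domain in which $X\sim P$ and $A,Y$ are uniform bits, all independent. The representation that outputs $Z_l=X_{l,3-\chi_{b,l}}$ in region $b$ belongs to $\mathcal C$ and has $\Ut=0$ under $\Pi_\chi$.

Now fix any $Q\in\mathcal C$ and a block $(b,l)$. Let $f(x_1,x_2)$ be the probability that $Z_l=1$, given region $b$ and $(X_{l,1},X_{l,2})=(x_1,x_2)$. Then $f(0,0)=0$ and $f(1,1)=1$. In the two domains of the block, the differences between the groups' means of $Z_l$ are
\[
g_1=\tfrac12\big(1+f(1,0)-f(0,1)\big),\qquad g_2=\tfrac12\big(1-f(1,0)+f(0,1)\big).
\]
By \eqref{eq:tv}, $U_{(b,l,j)}(Q)\ge g_j^2/4$. Since $g_1+g_2=1$, the average of $U_{(b,l,j)}(Q)$ over $j\in\{1,2\}$ is at least $1/16$.

Draw $\chi$ uniformly. The sources miss block $(b,l)$ with probability $(1-1/n)^m\ge1/4$. Given this event, $\chi_{b,l}$ is uniform and independent of the learner's output. Summing over the $Br$ blocks gives
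\[
\E\,\Ut(\widehat Q)\ge\frac{Br}n\cdot\frac14\cdot\frac1{16}\ge\frac1{128}\min\Big\{1,\frac{Br}m\Big\}.
\]
Some fixed $\chi$ attains at least this average.
\end{proof}

\end{document}
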